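# A Square-Root Law for Target Data in Active Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A target-aware active learner uses a few target samples to decide which source tasks to query. The algorithm of Chen, Huang, Du, Jamieson and Shi (2023) needs target samples from *known* environments, whereas passive learning needs only *mixed* samples, whose environments are hidden. They asked whether the extra requirement is necessary. We answer by determining what each kind of target data saves in source samples. Our lower bound holds for all adaptive learners and every source spectrum. A polynomial-time algorithm matches it up to logarithmic factors and an accuracy-independent warm-up, and the logarithms disappear for well-conditioned sources. Known environments are unnecessary for the leading term as the error tends to zero, but they have a polynomial advantage at finite target budgets. For a $k$-dimensional representation and well-conditioned sources, $m$ mixed samples are worth $\Theta(\sqrt{km})$ known-environment samples in the worst case. To match the optimal design within a constant factor on $r$-dimensional targets, $\Theta(r^2k^3)$ mixed samples are necessary and sufficient, against $\Theta(rk^2)$ known-environment samples.

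## 1 Introduction

Pretraining on source tasks gives a representation on which a new task can be learned from few samples [4, 5]. When source data are expensive, it pays to query the sources that matter most for the target. This was analyzed for finitely many sources in [2, 3]. Chen et al. [1] extended it to a continuous source space and a distribution of target environments, such as the winds a drone will meet.

With a distribution of targets there are two kinds of target data. A sample logged in deployment comes from an unrecorded environment. A sample from a known environment needs a controlled experiment. The method of [1] selects sources using the second kind, and Remark 2.1 of that paper leaves open whether this can be avoided.

Existing lower bounds do not settle the question. Those of [3] concern particular sampling rules and a single target. Work on limited target data and adaptation [6, 7] treats the source data as given. The closest statistical results are the rates for mixed regression [8] and for shared-subspace estimation [9, 10]. They identify the signal level below which a direction cannot be estimated. An active learner, however, need not estimate the target directions. It can hedge over many directions, and it can reinterpret its target data as its representation improves. To our knowledge, the source cost of the best such strategy was not known.

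### 1.1 Summary of contributions

- We identify the extra source cost $\mathcal H_r$ caused by limited target data, as an explicit function of the source spectrum and both target budgets. No adaptive learner avoids it (Theorem 4.2).
- We give an algorithm that attains this cost and uses only $k$ source tasks after its warm-up (Theorem 4.1). With the mixed data already assumed in [1], and no known-environment data, it improves the leading term of [1].
- For well-conditioned sources, we determine the worst-case overhead over the optimal design without logarithmic factors (Theorem 4.3). This gives the thresholds $r^2k^3$ and $rk^2$.

Several ingredients are borrowed. The nuclear-norm benchmark is the classical value of a weighted A-optimal design [11]. The second-moment estimator is standard [5, 12]. The sign-flipping step adapts Assouad's method, and priors were used against adaptive sensing in [13]. A similar loss from small eigenvalues occurs in nonadaptive quantum tomography [14].

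## 2 Preliminary

**Data generation.** We use the bilinear model of [1], with $d=d_X$. Write
$$F=B_XB_W^{\rm source}\in\mathbb R^{d\times d_W},\qquad G=B_XB_W^{\rm target}\in\mathbb R^{d\times p}.$$
Both are unknown, $F$ has rank $k$, and $\operatorname{range}G\subseteq\operatorname{range}F$. A sample of source task $w$ is $(x,\,x^\top Fw+\xi)$. A sample of target environment $w$ is $(x,\,x^\top Gw+\xi)$. The target distribution $\nu$ is known, and $\Lambda=\mathbb E_\nu ww^\top$. An *instance* is a triple $(F,G,\nu)$.

**Data collection protocol.** The learner is given two independent target datasets.

- There are $m$ *mixed* samples. Each has its own environment $w\sim\nu$, which is not revealed.
- There are $\ell$ *known-environment* samples from each of $e_1,\dots,e_p$, for a total of $\dot n=p\ell$.

It then draws source samples one at a time, choosing each task and the stopping time adaptively. Let $N$ be the number drawn. The output is a subspace $\hat B\subseteq\mathbb R^d$ of dimension at most $k$.

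**Other notations.** The nonzero singular values of $F$, in *increasing* order, are $s_1\le\dots\le s_k$, and $\kappa=s_k/s_1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive universal constants, and $1/0=\infty$.

### 2.1 Goals

**Excess risk.** We measure
$$\mathrm{ER}(\hat B)=\mathbb E_{w\sim\nu}\|P^\perp_{\hat B}Gw\|^2=\|P^\perp_{\hat B}G\Lambda^{1/2}\|_F^2 .$$
This is the representation error that the proofs in [1] control, without the fine-tuning term. A learner is *$\varepsilon$-correct* on a class if, on each instance of the class, $\mathrm{ER}\le\varepsilon^2$ with probability at least $0.9$.

**The benchmark.** Let
$$W^*=F^+G\Lambda^{1/2},\qquad k^*=\operatorname{rank}W^*,\qquad L=\|W^*\|_* .$$
The infimum of $\operatorname{tr}(Q^{-1}W^*W^{*\top})$ over designs $Q\succ0$ of unit trace is $L^2$. So the optimal design for a known target costs about $dL^2/\varepsilon^2$ samples. We ask how much must be added when the design is learned from target data.

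## 3 A general framework

For $r\ge1$ define
$$f_r(j)=\min\Big\{j,\ \frac{\min(r,j)\,j^{3/2}}{\sqrt m},\ \frac{j^2}{\ell}\Big\},\qquad \mathcal H_r=\max_{1\le j\le k}\frac{f_r(j)}{s_j^2}.$$
We will use the elementary bounds
$$f_r(i)\le f_r(j)\le(j/i)^{5/2}f_r(i)\qquad(i\le j).\tag{1}$$

To interpret $\mathcal H_r$, consider the $j$ directions in which the sources are weakest. Mixed data cannot locate a target eigenvector among them if its eigenvalue is below about $\sqrt{j/m}$. There can be about $\min(r,j)$ such eigenvectors. Known-environment data leave total energy about $j/\ell$ unlocated. A learner that cannot locate this energy must cover all $j$ directions, at a cost of $j/s_j^2$ per unit of energy.

Our algorithm pays this cost at each scale $j$, in three stages.

- **Coarse exploration** finds approximate singular coordinates for the sources.
- **Target estimation** produces, in each block of coordinates, an estimate of the target and a bound on the energy that the estimate misses.
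- **Target-aware sampling** uses the optimal design for the estimate, plus a uniform component sized by that bound.

## 4 A theoretical analysis for a ball of source tasks

### 4.1 Assumptions

**Assumption 4.1 (used throughout).** Source tasks range over the unit ball of $\mathbb R^{d_W}$, and $\nu$ is supported on the unit ball of $\mathbb R^p$. Each sample uses fresh independent $x\sim\mathcal N(0,\mathrm{Id})$ and $\xi\sim\mathcal N(0,1)$. We have $\|G\|\le1$, and the learner knows $k$ and a number $0<\underline\sigma\le s_1$.

**Assumption 4.2 (lower bounds only).** We have $d\ge4k$ and $\varepsilon^2(1+\sqrt m+m/d+\ell)\le c_0$, for a small universal $c_0>0$.

The second assumption says that the unlocated energy matters at accuracy $\varepsilon$, and that the target data alone are insufficient. It holds at the budgets $m\asymp k\varepsilon^{-2}$ and $\ell\asymp\varepsilon^{-4/3}$ of [1] when $d/k$ is large and $\varepsilon$ is small.

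### 4.2 Algorithm

**Stage 1.** Draw $n_0=d+1+\lceil10^4kdd_W/\underline\sigma^2\rceil$ samples from each source task $e_i$. Estimate the columns of $F$ by least squares, giving $\tilde F$. Let $USV^\top$ be its rank-$k$ SVD, with $S=\operatorname{diag}(\hat s_1\le\dots\le\hat s_k)$.

Cut $[k]$ into consecutive blocks. The first starts at $1$. If a block starts at $i$, the next starts at the least $i'\ge2i$ with $\hat s_{i'}\ge2\hat s_i$, if there is one. Let $J$ be the number of blocks.

**Stage 2.** For each block $I$, put $b=|I|$ and $z=U_I^\top x$. Among the available pairs below, let $(\hat X_I,\mu_I)$ be one with the smallest second entry.

1. The pair $(0,1)$.
2. If $\ell>0$, the pair $(\hat\Gamma\Lambda^{1/2},\,600Jb/\ell)$. Column $a$ of $\hat\Gamma$ is the average of $yz$ over the samples from environment $e_a$.
3. If $m>0$, put $\tau=\sqrt{m/(Jb)}$ and $\gamma=C_1/\tau$, for a large universal $C_1$. From the mixed data compute
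$$\hat\Sigma=\frac1{2m}\sum\min(y^2,\tau)(zz^\top-\mathrm{Id}),\qquad \hat t=\frac1{2m}\sum y^2(\|z\|^2-b).$$
Let $\tilde\Sigma$ be the positive part of $\hat\Sigma-2\gamma\,\mathrm{Id}$. The pair is
$$\big(\tilde\Sigma^{1/2},\ (\hat t-\operatorname{tr}\tilde\Sigma)_++\gamma+6\gamma\operatorname{rank}\tilde\Sigma\big).$$

**Stage 3.** Put $T_I=S_I^{-1}\hat X_I$ and $g_I=\sqrt{b\mu_I}/\min_{i\in I}\hat s_i$. Define
$$Q_I=(T_IT_I^\top)^{1/2}+\frac{g_I}{b}\mathrm{Id},\qquad q=\sum_I\operatorname{tr}Q_I,\qquad Q=\bigoplus_IQ_I+\frac qk\mathrm{Id}.$$
Diagonalize $Q=\sum_{i\le k}q_io_io_i^\top$. Draw $n_i=d+1+\lceil300\,d\,q\,q_i/\varepsilon^2\rceil$ samples from task $Vo_i$. Return the span of the $k$ least-squares estimates.

### 4.3 Results

Let $J_0=\log_2(4\min\{k,\kappa\})$ and $N_0=C(dd_W+kdd_W^2/\underline\sigma^2)$.

**Theorem 4.1 (Upper bound).** On every instance with $k^*\le r$, with probability at least $0.9$, the algorithm has $\mathrm{ER}\le\varepsilon^2$ and
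$$N\le N_0+\frac{Cd}{\varepsilon^2}\big(J_0L^2+J_0^3\mathcal H_r\big).$$
The algorithm is not told $r$ or $L$.

**Theorem 4.2 (Lower bound).** Let Assumption 4.2 hold. Fix $0<s_1\le\dots\le s_k$, $1\le r\le\min(k,p)$ and $K\ge1$. Consider the instances with $k^*\le r$ whose $i$-th source singular value lies in $[s_i,\sqrt2s_i]$ for every $i$. For every learner that is $\varepsilon$-correct on this class, there is an instance in the class on which, with probability at least $3/4$,
$$N>\frac d{\varepsilon^2}\big(KL^2+cK^{-5/2}\mathcal H_r\big).$$

Since $K$ is arbitrary, $\mathcal H_r$ cannot be absorbed by enlarging the coefficient of $L^2$. Taking $K=CJ_0$ shows that the second term of Theorem 4.1 is optimal up to a power of $J_0$.

**Theorem 4.3 (Overhead over the optimal design).** Let $2\le r\le\min(k,p)$. Consider the instances with $\kappa\le2$, $k^*\le r$ and $\mathbb E_\nu\|Gw\|^2\ge1/32$. Put
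$$\rho=\min\Big\{k,\ \ r\sqrt{k^3/m},\ \ (k^5/m)^{1/4},\ \ k^2/\ell\Big\}.$$

(a) On each such instance, with probability at least $0.9$, the algorithm has $\mathrm{ER}\le\varepsilon^2$ and $N\le N_0+C(1+\rho)\,dL^2/\varepsilon^2$.

(b) Under Assumption 4.2, every learner that is $\varepsilon$-correct on this class has $N>c\rho\,dL^2/\varepsilon^2$, with probability at least $3/4$, on some instance in the class.

**Comparison with previous active learning.** The leading term in [1] is
$$\tilde O\big(kd\,(k^*)^2\min\{k^*,\kappa^2\}\max_i\|W_i^*\|^2\,\varepsilon^{-2}\big).$$
The vectors $W_i^*$ of that paper satisfy $L\le k^*\max_i\|W_i^*\|$, so this expression is at least $kdL^2/\varepsilon^2$. Their result also assumes $m\gtrsim k/\varepsilon^2$. With that $m$ and with $\ell=0$, Theorem 4.1 gives
$$N\le N_0+\tilde O\Big(\frac{dL^2}{\varepsilon^2}+\frac{dkk^*}{s_1^2\,\varepsilon}\Big).$$
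Thus known environments are not needed for the leading term.

**Comparison of the two kinds of target data.** When $\kappa=O(1)$ and $p=r\le k$,
$$\mathcal H_r\asymp\frac k{s_1^2}\min\Big\{1,\ \frac{rk}{\dot n+\sqrt{km}}\Big\}.$$
This is the square-root law. For growing $k$, the overhead $\rho$ is bounded exactly when $m\gtrsim r^2k^3$ or $\dot n\gtrsim rk^2$. At $r=k$ these thresholds are $k^5$ and $k^3$. The small dataset $\dot n\approx m^{2/3}$ of [1] is worth more than the whole mixed dataset once $m\gg k^3$.

**A separation for well-conditioned targets.** The gap does not require an ill-conditioned $G$. Appendix B.3 gives instances with $p=\sqrt k$ in which all nonzero singular values of $F$ and $G$ are $\Theta(1)$. With $k^2$ mixed samples, every correct learner needs $\Omega(dk/\varepsilon^2)$ source samples on one of them. This is the cost of sampling all $k$ directions uniformly. With $k^2$ known-environment samples instead, $N_0+O(d\sqrt k/\varepsilon^2)$ suffice.

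## A Analysis of the upper bounds

Put
$$X=U^\top G\Lambda^{1/2},\qquad R'=S^{-1}X,\qquad \Sigma_I=X_IX_I^\top,$$
where $X_I$ consists of the rows of $X$ in $I$. Lemmas A.1 and A.2 below show that the following hold together with probability at least $0.96$.

- **(E1)** We have $0.9s_i\le\hat s_i\le1.1s_i$ and $\|R'\|_*\le2L$. Moreover $G\Lambda^{1/2}=FVR$ for some $R$ with $\|R-R'\|_F\le\|R'\|_F/(8\sqrt k)$.
- **(E2)** For each block there is $Y_I$ with $Y_IY_I^\top=\Sigma_I$ and $\|Y_I-\hat X_I\|_F^2\le\mu_I$. Moreover, with $\gamma=C_1\sqrt{Jb/m}$,
$$\mu_I\le\min\Big\{1,\ \frac{600Jb}{\ell},\ 2\gamma+9\sum_i\min(\lambda_i(\Sigma_I),\gamma)\Big\}.\tag{2}$$

We condition on the first two stages and assume both events. Recall that least squares on $n>d+1$ samples is unbiased, with mean squared error $d/(n-d-1)$.

### A.1 Excess risk analysis

The matrices $R'_I$ and $S_I^{-1}Y_I$ have the same row Gram matrix. Writing $S_I^{-1}Y_I=T_I+S_I^{-1}(Y_I-\hat X_I)$ gives
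$$\|Q_I^{-1/2}R_I'\|_F^2\le2\|T_I\|_*+2\,\frac b{g_I}\cdot\frac{g_I^2}b=2\operatorname{tr}Q_I.$$
Hence $\|Q^{-1/2}R'\|_F^2\le2q$. Since $\|Q\|\le\operatorname{tr}Q=2q$, we also have $\|R'\|_F^2\le4q^2$. By (E1) and $Q\succeq(q/k)\mathrm{Id}$,
$$\|Q^{-1/2}(R-R')\|_F^2\le\frac kq\cdot\frac{4q^2}{64k}=\frac q{16}.$$
Thus $\|Q^{-1/2}R\|_F^2\le(\sqrt2+1/4)^2q\le3q$.

Let $\delta_i$ be the error in the estimate of $FVo_i$. Because $G\Lambda^{1/2}=\sum_iFVo_i\,o_i^\top R$, we have $\mathrm{ER}\le\|\sum_i\delta_io_i^\top R\|_F^2$. The $\delta_i$ are independent and centered, so
$$\mathbb E\,\mathrm{ER}\le\sum_i\frac{\varepsilon^2\|o_i^\top R\|^2}{300\,q\,q_i}=\frac{\varepsilon^2}{300q}\|Q^{-1/2}R\|_F^2\le\frac{\varepsilon^2}{100}.$$
By Markov's inequality, $\mathrm{ER}\le\varepsilon^2$ with conditional probability at least $0.99$.

### A.2 Sample complexity analysis

Stage 3 uses at most $k(d+2)+600dq^2/\varepsilon^2$ samples. The matrix $S_I^{-1}(Y_I-\hat X_I)$ has $b$ rows, so its nuclear norm is at most $g_I$. Hence $\|T_I\|_*\le\|R_I'\|_*+g_I$.

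Applying Cauchy–Schwarz to each term in the SVD of $R'$ gives $\sum_I\|R'_I\|_*\le\sqrt J\|R'\|_*$. Therefore
$$q\le2\sqrt J\,L+2\sum_Ig_I.\tag{3}$$
Both the index and the estimated singular value at least double between block starts, so $J\le J_0$.

*Proof of Theorem 4.1.* Let $I=\{i,\dots,e\}$. As $\operatorname{rank}\Sigma_I\le\min(r,b)$, (2) gives $g_I^2\le CJf_r(e)/s_i^2$. No block starts in $(i,e]$, so either $e<2i$ or $\hat s_e<2\hat s_i$.

In the first case, $f_r(e)\le6f_r(i)$ by (1). In the second, $s_e\le3s_i$. Either way $g_I^2\le CJ\mathcal H_r$. Then (3) gives $q^2\le C(JL^2+J^3\mathcal H_r)$. ∎

*Proof of Theorem 4.3(a).* Here $J\le3$. Put $u=s_kL$ and $\gamma_0=\sqrt{k/m}$. Then $u\ge\|G\Lambda^{1/2}\|_*\ge1/\sqrt{32}$, and
$$\sum_i\min(\lambda_i(\Sigma_I),\gamma)\le\min\{r\gamma,\ \sqrt\gamma\,\|X_I\|_*\}\le\min\{r\gamma,\ \sqrt\gamma\,u\}.$$
By (2) and $\kappa\le2$,
$$\frac{g_I^2}{L^2}\le\frac{Ck\mu_I}{u^2}\le Ck\min\{1,\ k/\ell,\ r\gamma_0,\ \gamma_0+\sqrt{\gamma_0}\}\le C\rho .$$
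Now apply (3). ∎

### A.3 Auxiliary lemmas

**Lemma A.1.** Event (E1) has probability at least $0.99$.

*Proof.* Let $\eta=1/(10\sqrt k)$. By Markov's inequality, $\|\tilde F-F\|_F\le\eta s_1$ with probability at least $0.99$. Weyl's inequality then gives $|\hat s_i-s_i|\le\eta s_1$.

Put $\Delta=S^{-1}U^\top(F-\tilde F)$. Then $\|\Delta\|\le\eta/(1-\eta)$ and $S^{-1}U^\top F=V^\top+\Delta$. Hence $R'=(V^\top+\Delta)W^*$, so $\|R'\|_*\le2L$.

The matrix $S^{-1}U^\top FV=\mathrm{Id}+\Delta V$ is invertible, so $FV$ and $F$ have the same range. Thus $R$ exists, and $R=(\mathrm{Id}+\Delta V)^{-1}R'$. Finally,
$$\|(\mathrm{Id}+\Delta V)^{-1}-\mathrm{Id}\|\le\frac{\eta}{1-2\eta}\le\frac1{8\sqrt k}.\qquad∎$$

**Lemma A.2.** Given Stage 1, event (E2) has probability at least $0.97$.

*Proof.* Fix a block. We show that all three pairs admit a suitable $Y_I$, except with probability $0.03/J$. Given the environment, $(y,z)$ is centered Gaussian, with $z\sim\mathcal N(0,\mathrm{Id}_b)$ and $\mathbb Ey^2\le2$.

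*First pair.* Take $Y_I=X_I$. Then $\|X_I\|_F^2\le\operatorname{tr}\Lambda\le1$.

*Second pair.* The columns of $\hat\Gamma-U_I^\top G$ are independent and centered. Each has mean squared norm at most $\mathbb E[y^2\|z\|^2]/\ell\le6b/\ell$. So
$$\mathbb E\|\hat\Gamma\Lambda^{1/2}-X_I\|_F^2\le6b\operatorname{tr}\Lambda/\ell\le 6b/\ell.$$
By Markov's inequality, $Y_I=X_I$ fails with probability at most $0.01/J$.

*Third pair.* Gaussian moments give $\mathbb E[y^2(zz^\top-\mathrm{Id})]=2\Sigma_I$. For a unit vector $v$, let $\chi=\langle v,z\rangle^2-1$. Replacing $y^2$ by $\min(y^2,\tau)$ changes $\mathbb E[y^2\chi]$ by at most $\mathbb E[y^4|\chi|]/\tau\le C/\tau$. For integers $n\ge2$, Cauchy–Schwarz gives
$$\mathbb E|\min(y^2,\tau)\chi|^n\le\tau^{n-2}\,\mathbb E[y^4|\chi|^n]\le C\,n!\,(C\tau)^{n-2}.$$
By Bernstein's inequality, the empirical mean of $\min(y^2,\tau)\chi$ is within $C(\sqrt{t/m}+\tau t/m)$ of its expectation, with probability at least $1-2e^{-t}$.

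Take $t=10Jb$ and a union bound over a $1/4$-net of the sphere of size at most $9^b$. This gives $\|\hat\Sigma-\Sigma_I\|\le\gamma$, except with probability $0.01/J$. Also $\hat t$ has mean $\operatorname{tr}\Sigma_I$ and variance at most $Cb/m$. By Chebyshev's inequality, $|\hat t-\operatorname{tr}\Sigma_I|\le\gamma$, except with probability $0.01/J$.

Assume both bounds, and write $\lambda_i=\lambda_i(\Sigma_I)$ and $\hat r=\operatorname{rank}\tilde\Sigma$. Since $\hat\Sigma\succeq-\gamma\,\mathrm{Id}$, we have $\|\tilde\Sigma-\Sigma_I\|\le3\gamma$. The matrix $\tilde\Sigma-\Sigma_I$ has at most $\hat r$ positive eigenvalues. Therefore
$$\|\Sigma_I-\tilde\Sigma\|_*\le\operatorname{tr}\Sigma_I-\operatorname{tr}\tilde\Sigma+6\gamma\hat r,$$
which is at most the second entry of the pair. The Powers–Størmer inequality [15] states that $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ for $A,A'\succeq0$. So $Y_I=\Sigma_I^{1/2}$ works.

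Finally, Weyl's inequality gives $\hat r\le\#\{i:\lambda_i>\gamma\}$ and $\operatorname{tr}\Sigma_I-\operatorname{tr}\tilde\Sigma\le\sum_i\min(\lambda_i,3\gamma)$. These imply (2). ∎

## B Analysis of the lower bounds

The target data depend on both the representation and the target heads, so the two are dependent under the posterior. We handle this by conditioning twice. Given the representation, we show that the learner's design misses much of the target. Given the heads, we show that the missed part produces error.

### B.1 The hard family

Fix $0<s_1\le\dots\le s_k$, a set $I\subseteq[k]$ of size $b$, and an integer $1\le h\le b$. Fix $\theta_0\in\mathbb R^k$ that vanishes on $I$ and has $\|\theta_0\|\le1/4$. For a small universal $\alpha\le10^{-5}$, put
$$D=\alpha\min\{1/b,\ h/\sqrt{bm},\ 1/\ell\}.$$
Draw an instance as follows.

- Let $\zeta\in\{\pm1\}^{I\times h}$ be uniform. For $a\le h$, let $\theta_a\in\mathbb R^k$ equal $\sqrt D\,\zeta_a$ on $I$ and zero elsewhere, where $\zeta_a$ is column $a$ of $\zeta$.
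- Independently, let $Z\in\mathbb R^{(d-k)\times k}$ have i.i.d. $\mathcal N(0,1/(C_2d))$ entries, for a large universal $C_2$.
- Put $B=\binom{\mathrm{Id}_k}{Z}$, $A=[\operatorname{diag}(s),0]$, $F=BA$ and $G=B[\theta_1,\dots,\theta_h,\theta_0,0,\dots,0]$.
- Under $\nu$, the first $h$ coordinates of $w$ are independent and uniform on $\pm1/\sqrt{2h}$. Coordinate $h+1$ is $1/\sqrt2$, and the rest vanish.

If $\theta_0=0$, we omit its column and its coordinate.

An $n\times n'$ matrix of independent signs or standard Gaussians has norm at most $C(\sqrt n+\sqrt{n'})$ with probability at least $0.99$ [16, Theorem 4.4.5]. So each condition in the event
$$\mathcal E=\{\|Z\|\le1,\ \|\zeta\|\le C\sqrt b\}$$
has probability at least $0.99$. On $\mathcal E$ we have $\|G\|\le1$, and the singular values of $F$ lie in $[s_i,\sqrt2s_i]$. Since $F^+B=A^+$ and $\Lambda$ is diagonal, summing the column norms of $W^*$ gives
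$$L\le\|A^+\theta_0\|+\sqrt{hbD}\big/\min_{i\in I}s_i.\tag{4}$$

**Proposition B.1.** There is a universal $c_3\in(0,1]$ with the following property. Put $\bar s=\max_{i\in I}s_i$ and
$$n^*=\frac{c_3\,d\,b^2D}{\bar s^2\varepsilon^2}.$$
Under Assumption 4.2, any learner that is $\varepsilon$-correct on the instances in $\mathcal E$ satisfies $\mathbb P(\mathcal E,\ N>n^*)\ge0.8$. The probability is over the instance and the run.

### B.2 Proof of Proposition B.1

Stop the learner, with an arbitrary output, if it is about to exceed $n^*$ source samples. We first analyze this stopped learner. Its *transcript* consists of its random seed and everything it observes.

Split $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Every sample has the form
$$y=x'^\top v+x''^\top Zv+\xi,$$
where $v\in\mathbb R^k$ is the head of its task. Define matrices on $\mathbb R^I$ by
$$M_{\rm s}=\frac2d\sum_{\rm source}\|x\|^2v_Iv_I^\top,\qquad M_{\rm t}=\frac2d\sum_{\rm target}\|x\|^2v_Iv_I^\top .$$
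Then $\mathbb E\operatorname{tr}M_{\rm s}\le2n^*\bar s^2$ and $\mathbb E\operatorname{tr}M_{\rm t}\le2(m+h\ell)bD$. By Markov's inequality, with probability at least $0.98$,
$$\beta:=C_2d+\frac{100\operatorname{tr}M_{\rm s}}b+\operatorname{tr}M_{\rm t}\le C\Big(d+\frac{n^*\bar s^2}b+(m+h\ell)bD\Big).\tag{5}$$

Let $\Pi$ project onto the eigenvectors of $M_{\rm s}$ with eigenvalue at most $100\operatorname{tr}M_{\rm s}/b$. These are the lightly sampled directions. The projection $\Pi$ is a function of the transcript, and $\operatorname{tr}\Pi\ge0.99b$. We extend it by zero outside $I$.

**Step 1: the target has mass in the lightly sampled directions.** Condition on $Z$ with $\|Z\|\le1$, and fix $a\le h$. Let $\pi_i$ be the expectation of $\zeta_{ia}$ given the transcript and all other entries of $\zeta$.

With those entries fixed, let $p_\pm$ be the transcript densities under $\zeta_{ia}=\pm1$. By Lemma B.2,
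$$\mathbb E\pi_i^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le10^{-4}.$$

Put $\varphi=(\Pi-\operatorname{diag}\Pi)\zeta_a$. Both $\Pi$ and its diagonal lie between $0$ and $\mathrm{Id}$, so $\|\varphi\|^2\le b$. Each $\varphi_i$ is determined by the transcript and the entries of $\zeta$ other than $\zeta_{ia}$. Hence, by Cauchy–Schwarz,
$$\mathbb E\|\Pi\zeta_a\|^2=\mathbb E\operatorname{tr}\Pi+\mathbb E\sum_i\pi_i\varphi_i\ge0.99b-0.01b.$$
So the nonnegative variable $1-\frac1{bh}\sum_a\|\Pi\zeta_a\|^2$ has conditional mean at most $0.02$. Apply Markov's inequality and remove the conditioning. With probability at least $0.95$,
$$\sum_{a=1}^h\|\Pi\theta_a\|^2\ge hbD/2.\tag{6}$$

**Step 2: this mass produces error.** Now condition instead on $\zeta$, the hidden environments and the transcript. The learner's choices and stopping rule depend only on its seed and past observations, so they contribute no factor involving $Z$ to the likelihood. The conditional law of $Z$ is therefore Gaussian, with precision form
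$$\Omega(T)=C_2d\,\|T\|_F^2+\sum_{\text{all samples}}(x''^\top Tv)^2 .$$
By the variational formula for the inverse of a quadratic form, for all matrices $T,T'$,
$$\operatorname{Var}\langle T',Z\rangle\ge2\langle T',T\rangle-\Omega(T).$$

Since $\dim\hat B\le k$, there are $d'=d-2k\ge d/2$ orthonormal vectors $u_t\in\mathbb R^{d-k}$ with $(0,u_t)\perp\hat B$. Choose them as a function of $\hat B$. Then
$$\mathrm{ER}\ge\frac1{2h}\sum_{a=1}^h\sum_{t=1}^{d'}(u_t^\top Z\theta_a)^2.\tag{7}$$

Fix $a$, and take $T'_t=u_t\theta_a^\top$ and $T_t=u_t(\Pi\theta_a)^\top/\beta$. Using $\sum_t\langle x'',u_t\rangle^2\le\|x\|^2$ and $d'\ge d/2$,
$$\sum_t\Omega(T_t)\le\frac{d'}{\beta^2}(\Pi\theta_a)^\top(C_2d\,\mathrm{Id}+M_{\rm s}+M_{\rm t})\Pi\theta_a\le\frac{d'}\beta\|\Pi\theta_a\|^2.$$
It follows that $\sum_t\operatorname{Var}(u_t^\top Z\theta_a)\ge d'\|\Pi\theta_a\|^2/\beta$.

On (6), the right side of (7) is thus the squared norm of a Gaussian vector with total variance at least $dbD/(8\beta)$. By Lemma B.4, it is at least $10^{-5}$ times this value with conditional probability at least $0.99$.

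**Step 3: conclusion.** Combining Step 2 with (5) and (6), with probability at least $0.92$ the stopped learner has
$$\mathrm{ER}\ge c\min\Big\{bD,\ \frac{\varepsilon^2}{c_3},\ \frac d{m+h\ell}\Big\},$$
where $c$ does not depend on $c_0$ or $c_3$. We have $bD\ge\alpha/(1+\sqrt m+\ell)$ and $h\le d$. So this bound exceeds $\varepsilon^2$ when $c_0$ and $c_3$ are small.

The original and stopped learners agree on $\{N\le n^*\}$. Correctness therefore gives $\mathbb P(\mathcal E,\,N\le n^*)\le0.08+0.1$. Since $\mathbb P(\mathcal E)\ge0.98$, the proposition follows. ∎

### B.3 Proofs of the stated lower bounds

By averaging, Proposition B.1 provides a fixed instance in $\mathcal E$ on which $\mathbb P(N>n^*)\ge0.8$.

*Proof of Theorem 4.2.* Take $\theta_0=0$. Let $j$ attain the maximum in $\mathcal H_r$, and put $K'=\lceil24K/c_3\rceil$.

*Case $j\ge K'$.* Take $I=\{\lceil j/2\rceil,\dots,j\}$ and $h=\min\{r,\lfloor j/K'\rfloor\}$. Then $b\ge j/2$ and
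$$\frac{\min(r,j)}{2K'}\le h\le\frac{2b}{K'}.$$
In particular, $b^2D\ge\alpha f_r(j)/(6K')$. Maximality of $j$ and (1) give $s_j^2\le6s_i^2$ for $i\in I$. By (4),
$$KL^2\le\frac{6KhbD}{s_j^2}\le\frac{c_3}2\cdot\frac{b^2D}{s_j^2}.$$
Therefore
$$n^*\ge\frac d{\varepsilon^2}\Big(KL^2+\frac{c_3\alpha}{12K'}\mathcal H_r\Big).$$

*Case $j<K'$.* Take $I=\{1\}$ and $h=1$, so that $D=\alpha f_r(1)$. By (1),
$$n^*\ge c_3\alpha K'^{-5/2}\,d\mathcal H_r/\varepsilon^2.$$
In the instance provided by the proposition, replace $G$ by $0$. Total variation distance is at most Hellinger distance, so by Lemma B.2 this changes $\mathbb P(N>n^*)$ by at most $0.01$. The new instance is in the class and has $L=0$. ∎

*Proof of Theorem 4.3(b).* Take all $s_i=1$, $I=[k-1]$, $\theta_0=e_k/4$ and
$$h=\min\{r-1,\ 1+\lfloor(m/k)^{1/4}\rfloor\}.$$
Every instance in $\mathcal E$ belongs to the class. By (4), $L^2\le C(1+hkD)$. Hence
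$$\frac{n^*\varepsilon^2}{dL^2}\ge c\min\Big\{k^2D,\ \frac kh\Big\}\ge c\min\Big\{k,\ \frac{hk^{3/2}}{\sqrt m},\ \frac{k^2}\ell,\ \frac kh\Big\}.$$
This is at least $c\rho$, because $\min\{r/2,(m/k)^{1/4}\}\le h\le2\max\{1,(m/k)^{1/4}\}$. ∎

*The well-conditioned example.* Let $k$ be a large square, and let Assumption 4.2 hold with $m=k^2$ and $\ell=0$. Take all $s_i=1$, $I=[k]$, $\theta_0=0$ and $p=h=\sqrt k$. Then $D=\alpha/k$, $n^*\asymp dk/\varepsilon^2$ and $L^2\le\sqrt k$.

With probability at least $0.99$, all singular values of the $k\times\sqrt k$ sign matrix $\zeta$ lie in $[\sqrt k/2,2\sqrt k]$ [16, Theorem 4.6.1]. Intersect this event with the one in Proposition B.1. This gives an instance with $\mathbb P(N>n^*)\ge0.79$ on which all singular values of $G$ are $\Theta(1)$.

If instead $m=0$ and $\ell=k^{3/2}$, then $\dot n=k^2$ and $\mathcal H_h\le\sqrt k$. Theorem 4.1 gives $N\le N_0+Cd\sqrt k/\varepsilon^2$.

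### B.4 Auxiliary lemmas

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma B.2.** Fix $\zeta$ and $Z$ with $\|Z\|\le1$. Replace one entry $\zeta_{ia}$ by its negative or by zero. For any learner, the two transcript laws satisfy $\mathrm{Hel}^2\le10^{-4}$.

*Proof.* The source matrix $F$ does not change. By data processing, it suffices to compare the target datasets.

Let $\theta,\theta'$ be the two values of $\theta_a$. Then $\|\theta-\theta'\|^2\le4D$ and $\|\theta+\theta'\|^2\le4bD$. The vector $z=B^\top x$ is centered Gaussian with covariance at most $2\,\mathrm{Id}$.

A sample from environment $e_a$ contributes at most $\mathbb E\langle z,\theta-\theta'\rangle^2/4\le2D$ to $\mathrm{Hel}^2$. The other known environments contribute nothing.

For a mixed sample, reveal every coordinate of $w$ except the $a$-th, which can only increase the distance. Subtract their contribution from $y$. Given $x$, the remainder has law $P_t$ or $P_{t'}$ from Lemma B.3, where $t=\langle z,\theta\rangle/\sqrt{2h}$ and $t'=\langle z,\theta'\rangle/\sqrt{2h}$. So the sample contributes at most
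$$\mathbb E(t^2-t'^2)^2=\frac{\mathbb E[\langle z,\theta-\theta'\rangle^2\langle z,\theta+\theta'\rangle^2]}{4h^2}\le\frac{3\cdot 8D\cdot 8bD}{4h^2}=\frac{48bD^2}{h^2}.$$
Squared Hellinger distance is subadditive over independent samples. The total is at most
$$2\ell D+48mbD^2/h^2\le2\alpha+48\alpha^2\le10^{-4}.\qquad∎$$

**Lemma B.3.** Let $P_t=\frac12\mathcal N(t,1)+\frac12\mathcal N(-t,1)$. Then $\mathrm{Hel}(P_t,P_{t'})\le|t^2-t'^2|$.

*Proof.* We may assume $0\le t\le t'$. The score at parameter $u\ge0$ is $y\tanh(uy)-u$, whose absolute value is at most $u(y^2+1)$. For $u\le1$, the Fisher information therefore satisfies $\mathcal I(u)\le15u^2$.

For all $u$ we also have $\mathcal I(u)\le1$, the information when the sign is revealed. Thus $\mathcal I(u)\le16u^2$ everywhere, and
$$\mathrm{Hel}(P_t,P_{t'})\le\frac12\int_t^{t'}\sqrt{\mathcal I(u)}\,du\le t'^2-t^2.\qquad∎$$

**Lemma B.4.** Let $Y$ be a Gaussian vector with any mean and with covariance of trace $v>0$. Then $\mathbb P(\|Y\|^2\le tv)\le\sqrt{et}$ for all $t>0$.

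*Proof.* If the covariance has eigenvalues $\lambda_i$, then for $u>0$,
$$\mathbb Ee^{-u\|Y\|^2}\le\prod_i(1+2u\lambda_i)^{-1/2}\le(1+2uv)^{-1/2}.$$
Apply Markov's inequality with $u=1/(2tv)$. ∎

## C Limitations from the theoretical perspective

- **Logarithms and warm-up.** For general spectra, our bounds differ by a power of $J_0$. We have not optimized $N_0$, which can exceed the warm-up cost in [1].
- **Confidence and stopping.** We treat constant confidence and a prescribed accuracy. The second case in the proof of Theorem 4.2 uses the fact that the learner must decide when to stop.
- **Other target protocols.** Each mixed sample here has its own environment, and the known environments are fixed in advance. We do not cover batches from one hidden environment, or adaptively chosen target environments.
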